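# Rewarding the Truth Can Eradicate It: Long-Run Effects of Policies in the Rumor Propagation Graphon Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu and Dayanıklı model the competition between a rumor and the truth as a graphon game. They ask whether a regulator should reward those who hold the truth or penalize those who spread the rumor. We show that the reward can eradicate the truth. We use their model with equal forgetting rates, return to the uninformed state and no terminal cost, on uniformly connected graphons above the epidemic threshold. Our results hold for every Nash equilibrium, with constants independent of the horizon.

Suppose first that both messages are initially present and equally persuasive. Then a small reward alone drives the truth to extinction exponentially fast, and a small penalty alone does the same to the rumor. For weak policies that combine the two, we find the sharp threshold. Next consider rewards of any size, without a penalty. The reproduction number of the truth against an established rumor decreases with the reward and vanishes at a finite reward. If the graphon and the initial rumor density are bounded away from zero, a large reward silences the truth until just before the horizon, however persuasive the truth is.

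## I. Introduction

Compartmental models of rumors go back to Daley and Kendall [1]. In the SKIR model [2], the rumor competes with a correction that spreads through the same conversations. Liu and Dayanıklı [3] turned this model into a finite state graphon game in the sense of [4], in which each agent chooses how much to communicate. Their regulator can reward agents who hold the truth and penalize agents who spread the rumor, and they ask which instrument works better.

So far this question has been studied by simulation. The theorems of [3] characterize equilibria and establish existence on short horizons. The same holds for the Stackelberg extension [5], which subsidizes the communication of the preferred message. Short horizons cannot reveal which message survives. On long horizons the equilibrium is not known to be unique, so one must also rule out self-fulfilling expectations.

We answer the question for weak policies and describe rewards of arbitrary size. The mechanism is that one control governs both speaking and listening. An agent who is paid for holding the truth has something to lose in a conversation, so she talks less. An agent who holds the rumor has something to gain, so she talks more. The uninformed therefore hear relatively more of the rumor. On a heterogeneous network these responses also change who is converted, and the net effect has to be computed.

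Duffie, Malamud and Manso [6] studied a related incentive. In their stationary model of information sharing, better informed agents search less, and public information can reduce sharing. Their model has neither a network nor competing messages. Two competing viruses with distancing by the healthy are studied in [7]. Our reduction to a scalar equation borrows the weighting by reproductive values from weak selection on graphs [8], and the slow–fast viewpoint from multi-strain epidemics [9]. In those two works the agents do not solve a control problem.

We make three contributions, all under Assumption 3.1 and all uniform over equilibria and horizons.

1. For weak policies and nearly equally persuasive messages, we derive an explicit equation for the share of the truth (Theorem 3.2). The policies may depend on time and on the agent. For time-independent policies, this gives a sharp criterion for which message dies out (Corollary 3.3).
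2. For a constant reward of any size, used alone, we find the threshold at which a small seed of truth can invade the rumor (Theorem 3.4). Raising the reward only makes invasion harder.
3. On graphons bounded away from zero, we show that such a reward also suppresses a large initial share of truth (Theorem 3.5). This holds for large rewards if the initial rumor density is bounded below. It holds for every reward under an explicit condition on the rates and the graphon.

Section II describes the game and Section III states the results. Section IV works out an example and Section V concludes. The appendices contain the full proofs.

## II. Model

**States.** Agents are indexed by $x\in[0,1]$. An agent is uninformed (**S**), holds the truth (**K**), holds the rumor (**I**), or is uninterested (**R**). We write $S^x(t),K^x(t),I^x(t),R^x(t)$ for the corresponding probabilities and put $N=K+I$. The graphon is a symmetric Borel function $w:[0,1]^2\to[0,1]$, and
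$$(Wv)^x=\int_0^1w(x,y)v^y\,dy,\qquad \bar v=\int v=\int_0^1v^x\,dx .$$

**Transitions.** An agent in state $e$ chooses a communication rate $\alpha_e\in[0,A]$, where $A\ge2$ and the natural rate is $1$. The aggregates are $Z_K=W(\alpha_KK)$ and $Z_I=W(\alpha_II)$. The transition rates are:

| S→K | S→I | K→I | I→K | K→R, I→R | R→S |
|---|---|---|---|---|---|
| $\beta_S\alpha_SZ_K$ | $\beta_S\alpha_SZ_I$ | $\beta_K\alpha_KZ_I$ | $\beta_I\alpha_IZ_K$ | $\mu$ | $\gamma$ |

The two forgetting rates are equal, as in both experiments of [3]. The return to **S** is that of their second experiment. The messages are *equally persuasive* if $\beta_I=\beta_K$, and the truth is more persuasive if $\beta_I>\beta_K$. With $\sigma=\beta_S\alpha_SS$, the forward equations are
$$
\begin{aligned}
\dot K&=\sigma Z_K+\beta_I\alpha_IIZ_K-\beta_K\alpha_KKZ_I-\mu K,\\
\dot I&=\sigma Z_I-\beta_I\alpha_IIZ_K+\beta_K\alpha_KKZ_I-\mu I,\\
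\dot S&=-\sigma(Z_K+Z_I)+\gamma R,\qquad \dot R=\mu N-\gamma R .
\end{aligned}\tag{1}
$$

**Costs.** Each agent minimizes the expected integral over $[0,T]$ of
$$
f(e,\alpha)=\tfrac12(1-\alpha)^2+\tfrac12(\lambda_I-\alpha)^2\,\mathbf 1_{\{e=\mathbf I\}}-(\lambda+\phi\alpha)\,\mathbf 1_{\{e=\mathbf K\}} .
$$
There is no terminal cost. A *policy* has three components:

- The **reward** $\lambda\ge0$ for holding the truth, called $\lambda_{\mathbf K}$ in [3].
- The **penalty** $\theta=(1-\lambda_I)/2\in[0,\frac12]$. When $\theta=0$, spreading the rumor at the natural rate costs nothing.
- The **subsidy** $\phi\in[0,1]$ for communicating the truth, taken from [5].

These are bounded Borel functions of $(t,x)$, Lipschitz in $t$ uniformly in $x$. The running cost of [3] is the case $\phi=0$.

**Definition 2.1.** A Nash equilibrium is a Borel profile of Markovian controls, together with a solution of (1), such that each agent's control is optimal given her aggregates.

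Let $u_e^x(t)$ be the value function and let $d=u_I-u_K$. Write $\Pi$ for the projection onto $[0,A]$. The Hamiltonians are strictly convex in the control, with minimizers
$$
\begin{aligned}
\alpha_K&=\Pi(1+\phi-\beta_KdZ_I),\qquad \alpha_I=\Pi\big(1-\theta+\tfrac12\beta_IdZ_K\big),\\
\alpha_S&=\Pi\big(1+\beta_SZ_K(u_S-u_K)+\beta_SZ_I(u_S-u_I)\big).
\end{aligned}\tag{2}
$$
By the usual verification argument, an optimal control equals (2) at almost every time at which the state has positive probability. Its other values do not affect (1), so we take it to be (2). Relations involving controls, aggregates or derivatives are understood for almost every $t$. Appendix E checks that equilibria exist, so the statements below are not vacuous.

## III. Main Theoretical Results

We write $\operatorname{spr}$ for the spectral radius on $L^2[0,1]$.

**Assumption 3.1.**

(i) The rates $\beta_S,\beta_K,\beta_I,\mu,\gamma$ are Borel functions of $x$, bounded above and away from zero.

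(ii) The graphon is *uniformly connected*: for some integer $k$ and some $c>0$, every bounded $v\ge0$ satisfies $(W+\dots+W^k)v\ge c\bar v$ pointwise.

(iii) The network is above the epidemic threshold: $\mathcal R_0:=\operatorname{spr}((\beta_S/\mu)W)>1$.

Condition (ii) holds for connected piecewise constant graphons and for graphons bounded away from zero.

When all agents use the natural rate, $(S,N,R)$ has a unique endemic state $(s,n,r)$, constructed in Appendix A. Its components are bounded away from zero and satisfy
$$\beta_Ss\,Wn=\mu n=\gamma r,\qquad s+n+r=1 .\tag{3}$$
Put
$$h=\beta_KWn,\qquad \pi\propto\frac{n^2}{\beta_Ss+\beta_Kn},\qquad\int\pi=1 .$$
The local share of the truth is $\xi=K/N$, and its weighted mean is $F=\int\pi\xi$. We write $\operatorname{logit}F=\log(F/(1-F))$.

Positive constants $c,C$ may change from line to line. They never depend on $T$, on $x$, or on the choice of equilibrium.

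**Theorem 3.2 (Weak policies).** *Let Assumption 3.1 hold and fix $m>0$. There is $\varepsilon_0>0$ with the following property. Suppose $\bar K(0),\bar I(0)\ge m$, and suppose $\lambda,\theta,\phi$ and $|\beta_I-\beta_K|$ are everywhere at most $\varepsilon\le\varepsilon_0$. Then in every Nash equilibrium, for all $x$ and $1\le t\le T$,*
$$|N^x-n^x|\le C(e^{-ct}+\sqrt\varepsilon),\qquad|\operatorname{logit}\xi^x-\operatorname{logit}F|\le C(e^{-ct}+\varepsilon),\tag{4}$$
*and*
$$
\frac{d}{dt}\operatorname{logit}F=\int\pi\Big[(\beta_I-\beta_K)Wn+\mu(\theta+\phi)-\Big(1-\frac F2\Big)\mu hD\Big]+O\big(e^{-ct}+\varepsilon^{3/2}\big),\tag{5}
$$
*where*
$$D^x(t)=\int_t^Te^{-(\mu^x+h^x)(t'-t)}(\lambda+\phi)^x(t')\,dt' .$$
*The constants do not depend on $\varepsilon$, on $\beta_I$, or on the policy.*

The proof is in Appendix B. Value differences are $O(\varepsilon)$ on every horizon, so the informed population settles near $n$ and the local shares nearly agree. The weight $\pi$ then removes the fast part of the dynamics.

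The reward enters the leading term of (5) with a negative sign, whoever receives it and whenever it is paid. A penalty on agent $x$ enters with the positive weight $\pi^x\mu^x$, which tells the regulator whom to target.

For $\varepsilon=0$, the theorem shows that $F$ converges to some $F_\infty\in(0,1)$. Thus equally persuasive messages coexist forever in the absence of a policy. If $K(0)=F_0N(0)$ for a constant $F_0$, then $F_\infty=F_0$.

**Corollary 3.3 (Which message dies out).** *Let Assumption 3.1 hold and fix initial data with $\bar K(0),\bar I(0)>0$. Let $(\lambda,\theta,\phi,\beta_I-\beta_K)=\varepsilon(\lambda^\circ,\theta^\circ,\phi^\circ,b^\circ)$ for fixed bounded functions of $x$, and put*
$$\Delta(F)=\int\pi\Big[b^\circ Wn+\mu(\theta^\circ+\phi^\circ)-\Big(1-\frac F2\Big)\frac{\mu h}{\mu+h}(\lambda^\circ+\phi^\circ)\Big].$$
*For all sufficiently small $\varepsilon>0$, in every Nash equilibrium and for all $x$ and $t\le T$:*

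(i) *if $\Delta(F_\infty)<0$, then $K^x(t)\le Ce^{-c\varepsilon t}$;*

(ii) *if $\Delta(F_\infty)>0$, then $I^x(t)\le Ce^{-c\varepsilon t}$.*

By (4), the surviving message takes over the whole endemic level $n$, up to $O(\sqrt\varepsilon)$.

For equally persuasive messages and a weak policy that is the same for all agents, the rumor dies out if
$$\theta+\phi>\kappa\Big(1-\frac{F_\infty}2\Big)(\lambda+\phi),\qquad \kappa=\frac{\int\pi\mu h/(\mu+h)}{\int\pi\mu}\in(0,1).\tag{6}$$
The truth dies out if the reverse strict inequality holds. So a small penalty alone eradicates the rumor, and so does a small subsidy alone. **A small reward alone eradicates the truth.**

We now turn to rewards of any size and arbitrary $\beta_K,\beta_I$. For a constant $\lambda\ge0$, define
$$a_\lambda=\Big(\sqrt{\big((1+\mu/h)^2-2\lambda\big)_+}-\frac\mu h\Big)_+,\qquad q_\lambda=\frac{a_\lambda(\beta_Ss+\beta_In)}{\mu+a_\lambda h},\qquad\mathcal R(\lambda)=\operatorname{spr}(q_\lambda W).$$
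Here $a_\lambda$ is the rate chosen by a lone holder of the truth when the rumor is endemic. The number $\mathcal R(\lambda)$ is the reproduction number of the truth.

**Theorem 3.4 (Critical reward).** *Let Assumption 3.1 hold, let $\theta=\phi=0$, and let $\lambda$ be constant. The function $\mathcal R$ is continuous, strictly decreasing while positive, and zero for $\lambda\ge\frac12+\sup(\mu/h)$. If $\beta_I\ge\beta_K$, there is a unique $\lambda^*\ge0$ with $\mathcal R(\lambda^*)=1$, and $\lambda^*=0$ if $\beta_I=\beta_K$.*

*For each $m>0$ and each $\lambda$, there are $\eta,c,C>0$ such that every Nash equilibrium with $\bar I(0)\ge m$ satisfies the following.*

(i) *If $\mathcal R(\lambda)<1$ and $\bar K(0)\le\eta$, then $\bar K(t)\le Ce^{-ct}\bar K(0)$ and $\sup_x|I^x(t)-n^x|\le Ce^{-ct}$ on $[0,T]$.*

(ii) *If $\mathcal R(\lambda)>1$ and $K^x(0)\ge k_0>0$ for all $x$, then $\bar K(t)\ge\eta$ for some $t\le C(1+\log(1/k_0))$, provided $T$ exceeds this bound.*

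The proof is in Appendix C. Its key step bounds the responses of uninformed agents and rumor holders by a power of the *current* mass of the truth. This rules out a self-fulfilling revival.

**Theorem 3.5 (Large initial shares).** *Let Assumption 3.1 hold and suppose $w\ge\omega>0$. Let $\theta=\phi=0$, let $\lambda>0$ be constant, and fix $m>0$.*

(i) *There are $\lambda_0$ and $C_1$ such that, if $\lambda\ge\lambda_0$ and $I^x(0)\ge m$ for all $x$, then every Nash equilibrium satisfies*
$$\alpha_K^x(t)=0,\qquad K^x(t)=e^{-\mu^xt}K^x(0),\qquad\bar I(t)\ge c$$
*for all $x$ and $t\le T-C_1/\lambda$.*

(ii) *Suppose that $\mu$ and $\beta_K=\beta_I=\beta$ are constants satisfying*
$$4A^4\beta(\mu+A\beta)(1-\omega)<\mu^2\omega^4 .\tag{7}$$
*Then for every $\lambda>0$, every Nash equilibrium with $\bar I(0)\ge m$ satisfies $\int_0^T\bar K\,dt\le C$, where $C$ may depend on $\lambda$.*

The proof is in Appendix D. Condition (7) holds for all rates when $w\equiv1$, and for any $\omega>0$ when $\beta/\mu$ is small. With no reward and $\bar K(0)>0$, the integral in (ii) grows linearly in $T$.

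## IV. Example

**Constant graphon.** Take $w\equiv1$ and the coefficients of the Facebook group in [3]: $\beta_S=0.4$, $\beta_K=0.5$, $\beta_I=0.75$ and $\mu=\gamma=0.1$. Then $s=1/4$, $n=3/8$ and $h=3/16$. The critical reward corresponds to $a_{\lambda^*}=16/31$, and the formulas of Theorem 3.4 give:

| $\lambda$ | $0$ | $0.3$ | $\lambda^*\approx0.625$ | $1$ | $\ge31/30$ |
|---|---|---|---|---|---|
| $a_\lambda$ | $1$ | $0.79$ | $0.52$ | $0.06$ | $0$ |
| $\mathcal R(\lambda)$ | $1.33$ | $1.21$ | $1$ | $0.20$ | $0$ |

Here the truth is 50% more persuasive than the rumor, and a small seed invades without any policy. With a reward of $1$ or $1.5$ and no penalty, a sufficiently small seed dies out. These are the two rewards compared in the first experiment of [3]. That experiment also has a strong penalty and no return to **S**, so our results do not contradict it.

Now let $\beta_I=\beta_K=0.5$, with initial densities $K=0.02$ and $I=0.03$. Then $F_\infty=0.4$ and $\kappa=15/23$. By (6), a weak policy without a subsidy eradicates the rumor if $\theta>12\lambda/23$, and eradicates the truth if $\theta<12\lambda/23$.

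## V. Conclusions and Future Work

**Conclusions.** In this game, paying agents to hold a message makes them reluctant to share it. For equally persuasive messages, a small payment for holding the truth destroys it, whereas a small payment for communicating it destroys the rumor. A reward above the critical level protects an established rumor against small corrections, even more persuasive ones.

**Future Work.** We have not treated intermediate rewards with a large initial share of truth beyond Theorem 3.5(ii). Strong penalties and the finite player game are also outside our results. It would be useful to know how much of the effect remains when agents control speaking and listening separately.

## Appendix A. Preliminary estimates

We use three elementary facts.

*Mixing.* Consider a chain on our states with bounded rates, whose forgetting and return rates are bounded below. From any state, it is in **S** after a time $t\le1$ with probability at least $ct^2$. By Doeblin's argument, its transition operators over a time $t$ contract both the oscillation of functions and the norm of measures of total mass zero by a factor $Ce^{-ct}$.

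*Spreading.* By Assumption 3.1(ii), $e^{tW}v\ge c(t)\bar v$ for $t>0$ and bounded $v\ge0$.

*Spectrum.* For bounded $q\ge0$, the operator $qW$ has the same nonzero spectrum as $q^{1/2}Wq^{1/2}$. The latter is compact and self-adjoint with a nonnegative kernel. Hence $\operatorname{spr}(qW)$ is monotone in $q$ and continuous in the uniform norm. When positive, it is an eigenvalue with a bounded nonnegative eigenfunction.

Put $\tau(t)=\min\{1,T-t\}$ and $\Lambda=\lambda+\phi+\phi^2/2+\theta^2$, and let $\operatorname{osc}u=\max_eu_e-\min_eu_e$.

**Lemma A.1.** *For any measurable aggregates with values in $[0,A]$,*
$$-\dot d=\Lambda-(\mu+\beta_K\tilde\alpha_KZ_I+\beta_I\tilde\alpha_IZ_K)\,d,\qquad d(T)=0,\tag{8}$$
*where $\tilde\alpha_K$ lies between $\alpha_K$ and $1+\phi$, and $\tilde\alpha_I$ lies between $\alpha_I$ and $1-\theta$. In particular $d\ge0$. Moreover,*
$$\operatorname{osc}u\le C\|\Lambda\|_\infty\,\tau .\tag{9}$$
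*If $\theta=0$, then also*
$$|u_I-u_S|(t)\le C\int_t^Te^{-c(t'-t)}(Z_K\operatorname{osc}u)(t')\,dt' .\tag{10}$$
*The constants do not depend on the policy.*

*Proof.* The function $H_e(y)=\min_{\alpha\in[0,A]}\{f(e,\alpha)+\alpha y\}$ has the minimizer as its derivative. Thus $H_e(y)=H_e(0)+\tilde\alpha_ey$, where $\tilde\alpha_e$ is the average of the minimizer over the segment from $0$ to $y$. The Hamilton–Jacobi–Bellman equation becomes
$$-\dot u=Q(\tilde\alpha,Z)u+\big(0,\,-\lambda-\phi-\phi^2/2,\,\theta^2,\,0\big),\qquad u(T)=0,$$
where $Q$ is the transition rate matrix. Subtracting the **K** row from the **I** row gives (8). Duhamel's formula and mixing give (9).

For (10), keep the rows **S**, **I** and **R**, and treat the jumps into **K** as a source term bounded by $CZ_K\operatorname{osc}u$. The remaining three-state chain mixes. ∎

When $\theta=\phi=0$, the inequality $d\ge0$ and (2) give $\alpha_K\le1\le\alpha_I$.

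We next construct the endemic state. Let $\chi\ge0$ be a nonzero solution of $\beta_SW\chi=\mathcal R_0\mu\chi$. Since $\chi\ge cW\chi$, connectivity gives $c\le\chi\le C$. The map
$$v\mapsto\frac{\beta_SWv}{\mu+(1+\mu/\gamma)\beta_SWv}$$
is bounded and monotone, and it increases small positive multiples of $\chi$. Its iterates from such a multiple increase to a fixed point $n\ge c$. Then $r=\mu n/\gamma$ and $s=\mu n/(\beta_SWn)$ satisfy (3), and $s,r,Wn\ge c$. Uniqueness follows from the next lemma with $\eta=0$.

We need stability of this state under perturbations. For finite networks, see [12] for local stability and [11] for global stability under parameter conditions. We prove the version needed here with a Volterra-type function, following the approach of [10].

**Lemma A.2.** *For each $m>0$ there are $\eta_0,c,C>0$ with the following property. Suppose probability vectors $(S,N,R)^x$ solve*
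$$\dot S=-SY+\gamma R,\qquad\dot N=SY-\mu N,\qquad\dot R=\mu N-\gamma R$$
*on an interval $[0,t_1]$. Suppose $Y\ge0$, $|Y-\beta_SWN|\le\eta\le\eta_0$ and $\bar N(0)\ge m$. Then $S,N,R\ge c$ for $t\ge1$, and*
$$|S-s|+|N-n|\le C(e^{-ct}+\sqrt\eta)\qquad\text{for all }x\text{ and }t\le t_1 .$$

*Proof.* **Step 1: lower bounds.** Suppose $\bar N(t)\ge m'$. On $[t+\frac13,t+1]$ we have $S\ge c$, and hence $\dot N\ge cWN-CN-\eta$. Also $\dot N\ge-CN$ at all times. Spreading gives $N\ge cm'-C\eta$ on $[t+\frac23,t+1]$. If $\eta$ is small in terms of $m'$, then $S,N,R\ge cm'$ at time $t+1$.

**Step 2: a Lyapunov function.** Let $g(y)=y-1-\log y$, and put
$$a=\frac Ss,\qquad b=\frac Nn,\qquad\rho=\frac Rr,\qquad z=\frac Y{\beta_SWn}.$$
By (3), $(\dot S,\dot N,\dot R)=\mu n\,(\rho-az,\ az-b,\ b-\rho)$. Define
$$V=\int\frac{Wn}{\mu}\big[s\,g(a)+n\,g(b)+nr\,g(\rho)\big].$$
Then $\dot V=\int n\,Wn\,(B_1+B_2)$, where
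$$
\begin{aligned}
B_1&=(1-1/a)(\rho-az)+(1-1/b)(az-b)\\
&=g(z)-g(b)-g(az/b)+g(\rho)-g(\rho/a),\\
B_2&=(1-1/\rho)\,n(b-\rho).
\end{aligned}
$$
Since $S+N+R=s+n+r=1$, we have $n(b-\rho)=(1-S)(1-\rho)-S\rho(1-1/a)$. Therefore
$$B_2=-(1-S)\big[g(\rho)+g(1/\rho)\big]-S\big[g(\rho)-g(\rho/a)+g(1/a)\big].$$
Adding the two expressions and using $g\ge0$ gives
$$B_1+B_2\le g(z)-g(b)-(1-S)g(1/\rho)-Sg(1/a).$$
Let $z_0=W(nb)/Wn$, so that $|z-z_0|\le C\eta$. Jensen's inequality and the symmetry of $W$ give $\int n\,Wn\,g(z_0)\le\int n\,Wn\,g(b)$.

Suppose $S,N,R\ge c_1$ and $\eta$ is small in terms of $c_1$. Then all the ratios lie in a compact subset of $(0,\infty)$, and $|b-1|\le C(|a-1|+|\rho-1|)$. Hence
$$\dot V\le-cV+C\eta,\tag{11}$$
with constants depending on $c_1$.

**Step 3: conclusion.** Step 1 gives lower bounds on $[1,2]$, so $V(1)\le V_0$ with $V_0$ depending only on $m$ and the model. By Jensen's inequality, $V\ge-c\log\bar N-C$. As long as $V\le V_0+1$, the mass $\bar N$ is therefore bounded below, and Step 1 supplies a fixed $c_1$ for one more unit of time. For small $\eta_0$, (11) prevents $V$ from reaching $V_0+1$.

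Thus $S,N,R\ge c_1$ and $V\le C(e^{-ct}+\eta)$ for $t\ge1$. Consequently
$$|Y-\beta_SWn|\le\eta+C\sqrt V\le C(e^{-ct}+\sqrt\eta).$$
For each $x$, compare with the chain whose rate out of **S** is $\beta_SWn$. Its stationary law is $(s,n,r)$, so Duhamel's formula and mixing give the claim. ∎

In the game, we apply this lemma with $Y=\beta_S\alpha_S(Z_K+Z_I)$.

## Appendix B. Detailed proofs of Theorem 3.2 and Corollary 3.3

**Step 1: the informed population.** By (9) and (2), all $\alpha_e$ and $\tilde\alpha_e$ equal $1+O(\varepsilon)$, and the projections are inactive. Lemma A.2 applies with $\eta=C\varepsilon$ and gives the first bound in (4). Write $\mathcal E=e^{-ct}+\sqrt\varepsilon$.

For $t\ge\frac13$ we have $\dot K\ge cWK-CK$, and the same inequality holds for $I$. By spreading, $K,I\ge c$ for $1\le t\le2$.

**Step 2: the local shares agree.** By (1),
$$\dot\xi=(\sigma/N+\beta_I\alpha_I)(1-\xi)Z_K-(\sigma/N+\beta_K\alpha_K)\,\xi Z_I .$$
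Define
$$
\begin{aligned}
P(x,y)&=(\sigma/N+\beta_I\alpha_I)^x\,w(x,y)\,(\alpha_KN)^y,\\
\tilde P(x,y)&=(\sigma/N+\beta_K\alpha_K)^x\,w(x,y)\,(\alpha_IN)^y .
\end{aligned}
$$
For $t\ge1$ we have $cw\le P,\tilde P\le C$ and $|P-\tilde P|\le C\varepsilon$. Moreover,
$$\dot\xi^x=\int P(x,y)(\xi^y-\xi^x)\,dy+\xi^x\int(P-\tilde P)(x,y)(1-\xi^y)\,dy .\tag{12}$$

Let $U$ be the evolution operator from $t$ to $t+1$ generated by the first term, with $P$ regarded as given. It is positive and preserves constants. By spreading, $Uv\ge c_2\bar v$ for $v\ge0$, with a fixed $c_2\in(0,1)$. Thus
$$(1-c_2)\inf\xi+c_2\bar\xi\le U\xi\le(1-c_2)\sup\xi+c_2\bar\xi .$$
The second term of (12) is $O(\varepsilon)\xi^x$, so $\xi(t+1)$ lies between $e^{-C\varepsilon}U\xi(t)$ and $e^{C\varepsilon}U\xi(t)$. The ratio $M=\sup\xi/\inf\xi$ therefore satisfies
$$M(t+1)\le e^{2C\varepsilon}\big((1-c_2)M(t)+c_2\big).$$
For small $\varepsilon$, this gives $M-1\le C(e^{-ct}+\varepsilon)$. The same argument applies to $1-\xi$, with $P$ and $\tilde P$ exchanged. This proves the second bound in (4). It also gives
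$$
\begin{aligned}
\xi^y-\xi^x&=F(1-F)\,O(e^{-ct}+\varepsilon),\\
\xi^x(1-\xi^y)&=F(1-F)\big(1+O(e^{-ct}+\varepsilon)\big).
\end{aligned}\tag{13}
$$

**Step 3: the slow drift.** Put $G=\beta_Ss+\beta_Kn$. By (3), $G\,Wn=(\mu+h)n$. We have $P=P_0+O(\mathcal E)$, where
$$P_0(x,y)=(G/n)^x\,w(x,y)\,n^y .$$
The kernel $\pi^xP_0(x,y)$ is symmetric, and $\int P_0(x,y)\,dy=(\mu+h)^x$.

Integrate (12) against $\pi$. By symmetry, $P_0$ contributes nothing to the first term. By (13), that term is therefore $F(1-F)\,O(e^{-ct}+\varepsilon^{3/2})$.

For the second term, let $\delta=\alpha_K-\alpha_I$. Expanding to first order gives
$$(P-\tilde P)(x,y)=P_0(x,y)\,\delta^y+(\beta_I-\beta_K-\beta_K\delta)^x\,w(x,y)\,n^y+O(\varepsilon\mathcal E).$$
Integrated against $\pi^x\,dx\,dy$, the first summand gives $\int\pi(\mu+h)\delta$. The second gives $\int\pi[(\beta_I-\beta_K)Wn-h\delta]$. The terms in $h\delta$ cancel, so (13) yields
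$$\frac d{dt}\operatorname{logit}F=\int\pi\big[(\beta_I-\beta_K)Wn+\mu\delta\big]+O(e^{-ct}+\varepsilon^{3/2}).\tag{14}$$

**Step 4: the controls.** By (4), $Z_K=F\,Wn+O(\mathcal E)$ and $Z_I=(1-F)Wn+O(\mathcal E)$. Equation (8) becomes
$$-\dot d=\lambda+\phi-(\mu+h)d+O(\varepsilon\mathcal E).$$
Since $\mathcal E$ decreases in time, integrating backward from $T$ gives $d=D+O(\varepsilon\mathcal E)$. By (2),
$$\delta=\theta+\phi-(1-F/2)\,hD+O(\varepsilon\mathcal E).$$
Substituting this in (14) proves (5). ∎

*Proof of Corollary 3.3.* Let $\ell=\operatorname{logit}F$ and $\ell_\infty=\operatorname{logit}F_\infty$. For a time-independent policy, (5) reads
$$\dot\ell=\varepsilon\Delta(F)+O(\varepsilon^{3/2})+O\big(e^{-ct}+\varepsilon e^{-c(T-t)}\big).$$
Suppose $\Delta(F_\infty)<0$. Since $\Delta$ is continuous and nondecreasing, there are $\zeta,c_3>0$ such that $\Delta(F)\le-2c_3$ whenever $\ell\le\ell_\infty+3\zeta$.

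Choose $t_0\ge1$ so large that the last error term has integral at most $\zeta$ on $[t_0,T]$ for small $\varepsilon$. We also require that the flow with $\varepsilon=0$ has $|\ell(t_0)-\ell_\infty|\le\zeta/2$. Since $\alpha=1+O(\varepsilon)$, Grönwall's inequality gives $|\ell(t_0)-\ell_\infty|\le\zeta$ in every equilibrium for small $\varepsilon$. A continuity argument now gives
$$\ell(t)\le\ell_\infty+2\zeta-c_3\varepsilon(t-t_0)\qquad\text{on }[t_0,T].$$
By (4), $K^x\le\xi^x\le Ce^\ell$. The bound for $t\le t_0$ is trivial, so (i) holds. Reversing the inequalities proves (ii). ∎

## Appendix C. Detailed proof of Theorem 3.4

In this appendix $G=\beta_Ss+\beta_In$, and constants may depend on $\lambda$.

**Step 1: the function $\mathcal R$.** For $y\ge0$, let
$$\Phi(y)=\min_{\alpha\in[0,A]}\{\tfrac12(1-\alpha)^2+\alpha y\}=\tfrac12\big(1-(1-y)_+^2\big).$$
This function is nondecreasing and $1$-Lipschitz. Let $d_\lambda\ge0$ be the unique solution of $\mu d+\Phi(hd)=\lambda$. Solving the quadratic gives $(1-hd_\lambda)_+=a_\lambda$. For $\lambda'>\lambda$ we have $d_{\lambda'}-d_\lambda\ge(\lambda'-\lambda)/(\mu+h)$, so
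$$a_{\lambda'}\le\big(a_\lambda-c(\lambda'-\lambda)\big)_+ .\tag{15}$$
Since $a_\lambda\le1$, it follows that $q_{\lambda'}\le(1-c')q_\lambda$ for some $c'\in(0,1)$ depending on $\lambda'-\lambda$. Hence $\mathcal R$ decreases strictly while positive. Continuity and vanishing follow from the formula for $a_\lambda$.

If $\beta_I\ge\beta_K$, then (3) gives $q_0Wn\ge n$, so $\mathcal R(0)\ge1$. If $\beta_I=\beta_K$, then $n$ is a strictly positive eigenfunction with eigenvalue $1$, so $\mathcal R(0)=1$.

**Step 2: expectations.** We have $Z_K\le\bar K$ and $\frac d{dt}\bar K\le C\bar K$. Thus, for $t'\ge t$ and $0<\nu\le1$,
$$Z_K(t')\le\min\{1,e^{C(t'-t)}\bar K(t)\}\le e^{\nu C(t'-t)}\bar K(t)^\nu .$$
For a fixed small $\nu$, (9) and (10) give $|u_I-u_S|\le C\bar K^\nu$. By (2),
$$|\alpha_S-1|+|\alpha_I-1|+|Y-\beta_SWN|\le C\bar K^\nu .\tag{16}$$

**Step 3: the environment of a small seed.** Put $G_t=\sigma+\beta_I\alpha_II$ and $h_t=\beta_KZ_I$. We claim that for every $\zeta>0$ there are $L,\eta_1>0$ with the following property. If $L\le t\le T-L$ and $\bar K\le\eta_1$ on $[0,t]$, then at time $t$
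$$|G_t-G|+|h_t-h|+|\alpha_K-a_\lambda|\le\zeta\qquad\text{for all }x.\tag{17}$$

Indeed, $\bar K\le\eta_2:=e^{CL}\eta_1$ on $[0,t+L]$. By (1), $K^x(t')\le e^{-ct'}+C\eta_2$ on this interval. Put $\epsilon_1=e^{-cL}+\eta_2^{\nu/2}$. For small $\eta_2$, (16) and Lemma A.2 show that $S-s$, $I-n$, $Z_K$ and $Z_I-Wn$ are all $O(\epsilon_1)$ on $[t,t+L]$. On that interval,
$$-\dot d=\lambda-\mu d-\Phi(hd)+O(\epsilon_1).$$
Since $\Phi$ is nondecreasing and $d$ is bounded, backward integration gives $|d(t)-d_\lambda|\le C\epsilon_1$. Taking $L$ large and then $\eta_1$ small proves (17).

For any bounded function $v$ of $x$, (1) and the symmetry of $W$ give
$$\frac d{dt}\int vK=\int K\Big(\alpha_K\big[W(G_tv)-h_tv\big]-\mu v\Big).\tag{18}$$

**Step 4: extinction.** Suppose $\mathcal R(\lambda)<1$. The function $\psi=\sum_{j\ge0}(q_\lambda W)^j1\ge1$ is bounded, because $W$ maps $L^2$ boundedly into the bounded functions. For $v=\psi/G$,
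$$a_\lambda\big[W(Gv)-hv\big]-\mu v=-\frac{\mu+a_\lambda h}{G}.$$
For small $\zeta$, (17) and (18) give $\frac d{dt}\int vK\le-c\int vK$. On $[0,L]$ and $[T-L,T]$ we use $\frac d{dt}\bar K\le C\bar K$ instead.

Hence $\bar K(t)\le Ce^{-ct}\bar K(0)$ as long as $\bar K\le\eta_1$. If $\bar K(0)\le\eta_1/(2C)$, this holds on all of $[0,T]$. For large $t$, apply Lemma A.2 from time $t/2$, using (16). This gives $|N-n|\le Ce^{-ct}$. Since (1) also gives $K^x\le Ce^{-ct}$, part (i) follows.

**Step 5: invasion.** Suppose $\mathcal R(\lambda)>1$. Choose $\lambda'>\lambda$ with $\mathcal R':=\mathcal R(\lambda')>1$, and write $a'=a_{\lambda'}$. Let $\psi\ge0$ be the corresponding eigenfunction and put $v=\psi/G$. Then
$$a'W\psi=\mathcal R'(\mu+a'h)v,\qquad hv\le W\psi/\mathcal R' .$$
For small $\zeta$, (15) and (17) give $\alpha_K\ge a'$ and
$$W(G_tv)-h_tv\ge(1-C\zeta)W\psi-(1+C\zeta)hv\ge0 .$$
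The factor multiplying $K$ in (18) is therefore at least
$$\big[(1-C\zeta)\mathcal R'-1-C\zeta\big](\mu+a'h)v\ge cv .$$
Also $K^x(L)\ge k_0e^{-CL}$. Hence $\bar K(t)\ge ck_0e^{ct}$ on $[L,T-L]$ as long as $\bar K$ has stayed below $\eta_1$. This proves (ii). ∎

## Appendix D. Detailed proof of Theorem 3.5

**Part (i).** Here the constants do not depend on $\lambda$. By (8) and (9), $d\ge c\lambda\tau$ and $\operatorname{osc}u\le C\lambda\tau$. Since $Z_I\ge\omega\bar I$, there is $C_0$ such that
$$\lambda\tau\bar I\ge C_0\quad\Longrightarrow\quad\alpha_K^x=0\ \text{ for all }x .\tag{19}$$
It remains to keep $\bar I$ bounded below. The danger is that uninformed agents stop communicating in order to wait for the truth.

Let $\rho=\sup_xK^x/I^x$. Then $Z_K\le\rho Z_I$ and $Z_K\le\rho\bar I$. By (19),
$$Z_K\le\min\{1,\,C_0\rho/(\lambda\tau)\}.\tag{20}$$
By (1),
$$\frac d{dt}\frac KI\le\frac{\sigma Z_I}I\Big(\rho-\frac KI\Big)+C(1+\rho)\|Z_K\|_\infty .$$
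The coefficient $\sigma Z_I/I$ is nonnegative and bounded on $[0,T]$, since $I\ge me^{-Ct}$. The comparison principle gives, for $t'\ge t$,
$$\rho(t')\le\rho(t)+C\int_t^{t'}(1+\rho)\|Z_K\|_\infty .\tag{21}$$

Suppose $\rho(t)\le1/m$. The integral of $\min\{1,C/(\lambda\tau)\}$ over any subinterval of $[0,T]$ of length at most $\sqrt\lambda$ is $O(\lambda^{-1/2})$. For large $\lambda$, (20) and (21) therefore give $\rho\le1/m+1$ on $[t,\min\{t+\sqrt\lambda,T\}]$. On this interval $Z_K\operatorname{osc}u\le C$. By (10),
$$\rho(t)\le1/m\quad\Longrightarrow\quad|u_I-u_S|(t)\le C+C\lambda e^{-c\sqrt\lambda}\le C .\tag{22}$$

Let $J=\int\chi I/\beta_S$, which is comparable to $\bar I$. Take a small $j>0$ with $2j<m\int\chi/\beta_S$, so that $J(0)>2j$. Choose $C_1$ so that $J\ge j$ and $\lambda\tau\ge C_1$ imply the hypothesis of (19). Take $\lambda_0\ge C_1$ large enough for (22).

Consider a time $t\le T-C_1/\lambda$ such that $J\ge j$ on $[0,t]$ and $J(t)\le2j$. Then $\alpha_K=Z_K=0$ on $[0,t]$, so (21) gives $\rho(t)\le1/m$. By (22) and (2), $\alpha_S(t)\ge1-Cj$.

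Since $\frac d{dt}\bar I\ge-C\bar I$, we have $\bar I(t-t')\le Cje^{Ct'}$ for $0\le t'\le t$. In particular $m\le Cje^{Ct}$. Compare each agent's chain with the one in which **S** is absorbing. Mixing gives
$$1-S(t)\le Ce^{-ct}+C\int_0^te^{-ct'}\min\{1,Cje^{Ct'}\}\,dt'\le Cj^\nu$$
for some $\nu>0$. The constants in these two bounds do not depend on $j$, so we may fix $j$ so small that $\alpha_SS\ge1/\mathcal R_0$ for all $x$. Then
$$\dot J\ge\frac1{\mathcal R_0}\int\chi\,WI-\int\frac{\mu\chi I}{\beta_S}=0 .$$
Hence $J$ cannot fall below $2j$ before time $T-C_1/\lambda$. Now (19) and (1) give all the claims. ∎

**Part (ii).** We may assume $\bar K(0)>0$, since otherwise $\bar K\equiv0$. Let $B=\alpha_KK+\alpha_II$, so that $\bar B\le A\bar N$. By (1), both $(p,\alpha)=(K,\alpha_K)$ and $(p,\alpha)=(I,\alpha_I)$ satisfy
$$\dot p=(\sigma+\beta B)\,W(\alpha p)-\beta\alpha p\,WB-\mu p .$$
Let $v$ solve the linear backward equation
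$$-\dot v^x=\Gamma^x:=W(\sigma v)^x+\beta\int w(x,y)B^y(v^y-v^x)\,dy,\qquad v(T)=1 .$$
The solution is positive. The second term generates Markov operators, and $\omega\int\sigma v\le W(\sigma v)\le\int\sigma v$. Duhamel's formula therefore gives
$$\omega\hat v\le v\le\hat v,\qquad\text{where }\hat v(t)=1+\int_t^T\!\!\int\sigma v .$$
It follows that $\Gamma/v\ge\omega^2\bar\sigma-\beta A(1-\omega)/\omega$.

By symmetry, $\frac d{dt}\int vp=\int(\alpha-1)p\,\Gamma-\mu\int vp$. So $X=\log(\int vI/\int vK)$ satisfies
$$\dot X\ge\omega^2\bar\sigma\,\delta_--\frac{\beta A(1-\omega)}{\omega}\,\delta_+ .\tag{23}$$
Here $\delta_-=\inf_x(\alpha_I-1)+\inf_x(1-\alpha_K)$, and $\delta_+$ is the same sum with suprema.

Put $b=\beta\lambda/\mu$, $L=1+A\beta/\mu$ and $\psi=\min\{1,b\bar N\}$. In (8), the coefficient of $d$ lies between $\mu$ and $\mu L$. Hence $\beta d\le b$ at all times, and $\beta d\ge b/(2L)$ for $t\le T-1/\mu$. The upper bound and (2) give $\delta_+\le A\psi$.

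For $t\le T-1/\mu$, we claim that $\delta_-\ge\omega\psi/(4AL)$. If $bA\bar I\ge\frac12$, then $1-\alpha_K\ge\omega/(4AL)$. Otherwise $\alpha_K\ge\frac12$, so $Z_K\ge\omega\bar K/2$ and
$$\delta_-\ge\frac{b\omega\bar I}{2L}+\min\Big\{1,\frac{b\omega\bar K}{8L}\Big\}\ge\frac{\omega\psi}{8L}\ge\frac{\omega\psi}{4AL}.$$

Finally, (1) gives $\frac d{dt}\log\bar N+\mu\le A\bar\sigma$. Substituting these bounds in (23) yields
$$\dot X\ge\frac{\omega^3}{4A^2L}\,\psi\,\frac d{dt}\log\bar N+\Big[\frac{\mu\omega^3}{4A^2L}-\frac{\beta A^2(1-\omega)}\omega\Big]\psi .$$
The bracket is positive by (7). The first term is the derivative of a bounded function of $\bar N$, because $\psi/\bar N\le b$.

Since $\psi\ge c\bar N$ and $X(0)\ge\log(\omega m)$, we obtain $X(t)\ge-C+c\int_0^t\bar N\,dt'$. Therefore
$$\bar K(t)\le C\bar N(t)\exp\Big(-c\int_0^t\bar N\,dt'\Big)\qquad\text{for }t\le T-1/\mu .$$
The right side has time integral at most $C/c$. The remaining interval contributes at most $1/\mu$. ∎

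## Appendix E. Equilibria exist

We use the two-level fixed point scheme of [3], [4]. The sign of $d$ replaces their contraction hypothesis.

Fix data $(d,K,I,\theta,\phi)$ at one time, with $0\le d\le C$. Since $W$ is compact, Schauder's theorem gives a solution of $Z_K=W(\alpha_KK)$ and $Z_I=W(\alpha_II)$, with controls given by (2).

Take solutions for two sets of data, and let $X_K,X_I$ be the differences of $\alpha_KK$ and $\alpha_II$. Since $\Pi$ is nondecreasing and $1$-Lipschitz,
$$X_K=-M_1WX_I+e_1,\qquad X_I=M_2WX_K+e_2 .$$
Here $M_1,M_2$ are multiplications by functions with values in $[0,C]$, and $\|e_i\|_2$ is at most $C$ times the $L^2$ distance between the data. With the positive semidefinite operator $P=WM_2W$, we get $(1+M_1P)X_K=e_1-M_1We_2$. The inverse
$$(1+M_1P)^{-1}=1-M_1^{1/2}\big(1+M_1^{1/2}PM_1^{1/2}\big)^{-1}M_1^{1/2}P$$
has bounded norm. Hence the solution is unique and Lipschitz in the data.

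Now take $Z\in C([0,T];L^2)^2$ with values in $[0,A]$. Solve each agent's control problem and forward equation against $Z$. The resulting $(d,K,I)$ is uniformly Lipschitz in time and continuous in $Z$, by Grönwall's inequality. Also $d\ge0$ by (8).

Solving the above problem at each time produces new aggregates. This defines a continuous map on the closed convex set of such $Z$. Its image is uniformly Lipschitz in time and takes values in a compact subset of $(L^2)^2$. The theorems of Arzelà–Ascoli and Schauder give a fixed point. Defining its aggregates for every $x$ by the integrals, and letting every agent use (2), gives a Nash equilibrium. ∎
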